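\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\intercal}
\newcommand{\hW}{\widehat W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A smoothed rate of convergence for the multi-class logistic regression network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T05, 90C25, 62J12}

\begin{document}
\begin{abstract}
Gradient descent trains a soft-max layer without a regularizer whenever the cross-entropy loss has a minimum. For general data, the known lower bounds on its linear rate can be exponentially small in the size of the optimal weights. We show that after Gaussian noise of size $\sigma$ is added to arbitrary training vectors with arbitrary labels, the rate is governed by the spectral gap $\mu$ of the confusion matrix. If there are two classes, or if every class has more samples than features, then with high probability the condition number of the Hessian at the minimum is at most a polynomial in the sample size, $1/\sigma$ and $1/\mu$. For a network with bias it is also at least $1/\mu$, up to a polynomial factor. With two classes $\mu\ge1/2$, so gradient descent reaches accuracy $\varepsilon$ in a number of steps equal to a polynomial times $\log(1/\varepsilon)$. In this case we obtain the optimal dependence $\sigma^{-2}$ of the condition number on the noise. With three classes the condition number can remain exponential in $1/\sigma$.
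\end{abstract}
\maketitle

\section{Notation and main results}
A training set consists of vectors $z_1,\dots,z_N\in\R^d$ and labels $\ell_1,\dots,\ell_N\in\{1,\dots,C\}$, where $C\ge2$. Let $t_n\in\R^C$ be the one-hot encoding of $\ell_n$, let $I_i=\{n:\ell_n=i\}$, and assume that $N_i=|I_i|\ge1$ for every $i$. We treat two networks at once.
\begin{itemize}
\item \emph{Without bias}, the inputs are $x_n=z_n$, their dimension is $D=d$, and the weight matrix is $W=V\in\R^{C\times d}$. We put $a=0$.
\item \emph{With bias}, the inputs are $x_n=(1,z_n)$, their dimension is $D=d+1$, and $W=(a,V)$ with $a\in\R^C$.
\end{itemize}
The rows of $W$ and $V$ are denoted by $w_i$ and $v_i$. The outputs $y_n\in\R^C$ and the loss are
\[
y_{nj}=\frac{e^{w_j\cdot x_n}}{\sum_{i}e^{w_i\cdot x_n}},\qquad L(W)=-\sum_{n=1}^N\log y_{n\ell_n}.
\]
Adding one vector to all rows of $W$ does not change $L$, so we work on $Z=\{W:\one^\T W=0\}$. Unmarked norms and inner products are Euclidean or Frobenius. Let $X=[x_1\ \cdots\ x_N]$ and $Q_n=\diag(y_n)-y_ny_n^\T$. As in \cite{R},
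\begin{equation}\label{eq:derivatives}
\nabla L(W)=\sum_n(y_n-t_n)x_n^\T\in Z,\qquad D^2L(W)(U,U)=\sum_n(Ux_n)^\T Q_n(Ux_n).
\end{equation}
The quadratic form of $Q_n$ is a variance:
\begin{equation}\label{eq:variance}
u^\T Q_nu=\min_{c\in\R}\sum_jy_{nj}(u_j-c)^2\le\tfrac12\|u\|^2.
\end{equation}
Hence $\nabla L$ is Lipschitz with constant $\beta=\frac12\|X\|_{\rm op}^2$.

Rychlik \cite{R} proved that $D^2L$ is positive definite on $Z$ when $\rank X=D$. There is then at most one minimum $\hW\in Z$, and gradient descent
\[
W_{k+1}=W_k-\eta\,\nabla L(W_k)
\]
with a suitable learning rate $\eta$ converges to it if it exists. Let $H:Z\to Z$ be the Hessian at $\hW$, let $\lambda$ be its smallest eigenvalue, and write $\|U\|_H^2=\langle HU,U\rangle$. The best asymptotic contraction factor is $(K(H)-1)/(K(H)+1)$, where $K$ denotes the condition number. For two classes, \cite{R} gives the bound
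\begin{equation}\label{eq:old}
K(H)\le K(X)^2\,\frac{\max_ny_{n1}y_{n2}}{\min_ny_{n1}y_{n2}}.
\end{equation}
One confidently classified sample makes the right-hand side exponentially large. We shall replace the smallest output by the following quantity.

\begin{definition}
The \emph{confusion matrix} $M$ of a weight matrix $W$, and the associated matrix $\Lambda$, are
\[
M_{ij}=\sum_{n\in I_i}y_{nj},\qquad\Lambda=\diag(N_1,\dots,N_C)-M.
\]
Thus $(\Lambda u)_i=\sum_jM_{ij}(u_i-u_j)$. The \emph{gap} is
\[
\mu=\min\{\|\Lambda u\|:u\perp\one,\ \|u\|=1\},\qquad\text{with $\Lambda$ evaluated at }\hW.
\]
\end{definition}

The entries of $M$ are positive and sum to $N$. Looking at a largest coordinate of $u$ shows that $\Lambda u=0$ only for constant $u$. Hence $0<\mu\le2N$.

\begin{definition}
Let $0<\sigma\le1$ and $N\ge D$. A training set is \emph{$\sigma$-smoothed} if $z_n=\bar z_n+\sigma g_n$, where the labels and the vectors $\bar z_n$ are fixed, $\|\bar z_n\|\le1$, and the $g_n$ are independent standard Gaussian vectors.
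\end{definition}

No statistical model relates the labels to the vectors. For a smoothed set, $\rank X=D$ almost surely. Given a failure probability $\delta\in(0,1)$, we put
\[
\rho^2=3+4d+8\log\frac{4N}{\delta},\qquad q=\frac{160\,(Nd)^{5/2}C^{3/2}\log C}{(\sigma\delta)^2},\qquad P=1200\,N\rho^6q^5.
\]
As $C,d\le N$, the number $P$ is bounded by a fixed polynomial in $N$, $1/\sigma$ and $1/\delta$.

\begin{theorem}[Any number of classes]\label{thm:main}
Consider a $\sigma$-smoothed training set and either network. Suppose that $C=2$, or that $N_i>d$ for all $i$. With probability at least $1-\delta$, either $L$ has no minimum, or
\[
\|\hW\|\le\frac{2\sqrt C\rho q}{\mu},\qquad K(H)\le\frac\beta\lambda\le\frac P{\mu^6},
\]
and gradient descent with $W_0=0$ and $\eta=1/\beta$ satisfies
\[
\|W_k-\hW\|\le\exp\Big(\frac P\mu-\frac{\mu^6}{2P}\,k\Big)\qquad\text{for all }k\ge0.
\]
\end{theorem}

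For the network with bias, Proposition~\ref{prop:cut} gives the converse $K(H)\ge1/(5NC^4\mu)$. A $C\times C$ matrix thus determines, up to a polynomial, the condition number of an operator of dimension $(C-1)D$. The same proposition shows that $\mu\ge C^{-3}$ whenever the training errors connect the classes. For two classes the gap disappears from the bound.

\begin{theorem}[Two classes]\label{thm:two}
Let $C=2$ and consider either network. Then $\mu\ge1/2$ whenever the minimum exists. For a $\sigma$-smoothed training set, with probability at least $1-\delta$, either $L$ has no minimum or
\[
K(H)\le\frac\beta\lambda\le2\cdot10^4\,\frac{N^5d^2\rho^4}{(\sigma\delta)^2}.
\]
\end{theorem}

The exponent of $\sigma$ is optimal, there is no such theorem for three classes, and the noise cannot be omitted.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider the network with bias and $d=2$. There is a constant $c>0$ such that the following hold for all sufficiently small $\sigma,h>0$.
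\begin{enumerate}
\item[(a)] There is a $\sigma$-smoothed set with $C=2$ and $N=14$ for which, with probability at least $0.99$, the minimum exists, $K(H)\ge c\sigma^{-2}$, $\|\hW\|\ge c/\sigma$, and the right-hand side of \eqref{eq:old} is at least $e^{c/\sigma}$.
\item[(b)] There is a $\sigma$-smoothed set with $C=3$, $N=17$ and all $N_i>d$ for which, with probability at least $0.99$, the minimum exists and $K(H)\ge e^{c/\sigma}$.
\item[(c)] There is an unperturbed set in the unit disc with $C=2$ and $N=10$ for which the minimum exists, $K(X)\le1/c$, $\|\hW\|\le1/(ch)$ and $K(H)\ge e^{c/h}$.
\end{enumerate}
\end{theorem}

We do not claim that the other exponents in Theorems~\ref{thm:main} and~\ref{thm:two} are optimal. We also leave open whether the hypothesis $N_i>d$ is needed for $C\ge3$.

\subsection{Related reading}
Nwaigwe and Rychlik \cite{NR} continued \cite{R}. They proved that positive targets guarantee a minimum, and estimated $K(H)$ for general $C$, again in terms of the outputs at the minimum. For two classes, Freund, Grigas and Mazumder \cite[Propositions 2.1 and 2.2]{FGM} bounded $\lambda$ from below in terms of the data alone. Their bound contains the factor $\exp(-(\log2)\max_n\|x_n\|/\nu)$, where $\nu$ measures non-separability and $(\log2)/\nu\ge\|\hW\|$. On the set of Theorem~\ref{thm:lower}(a), both this bound and \eqref{eq:old} are exponential in $1/\sigma$, whereas Theorem~\ref{thm:two} gives the true order. Stronger estimates are available for independent samples from a Gaussian or similarly regular distribution \cite{CLM,CM}.

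Smoothed analysis is due to Spielman and Teng \cite{ST}. It controls condition numbers of linear programs \cite{DST}, which are relatives of $1/\nu$. Theorem~\ref{thm:lower}(c) shows, however, that a polynomial bound on $\|\hW\|$ does not imply one on $K(H)$. Anagnostides and Sandholm \cite{AS} obtained smoothed linear convergence of gradient methods for zero-sum games, and Cortild and Cartis \cite{CC} studied the smoothed complexity of first-order methods for randomly perturbed convex problems. In our setting only the training vectors are perturbed, and by Theorem~\ref{thm:lower}(b) convexity alone does not give a polynomial bound.

Our proof studies the optimal loss as a function of the class means. It uses the classical facts that a minimum of uniformly smooth functions is semiconcave \cite{CS}, and that Gaussian averages of the second derivatives of an optimal value can be bounded by integration by parts, as in \cite{ALST}. The passage from the Hessian at the minimum to a global rate follows the self-concordance idea of Bach \cite{B}, which is also used in \cite{FGM}.

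\section{On the meaning of the gap}
Let $G=\sum_nQ_n$, and let $U$ be any matrix with rows $u_1,\dots,u_C$. Apply \eqref{eq:variance} to each column of $U$, taking for $c$ the entry in row $\ell_n$. This gives, at every $W$,
\begin{equation}\label{eq:GM}
\tr(U^\T GU)\le\sum_{i,j}M_{ij}\|u_i-u_j\|^2.
\end{equation}
Suppose that the network has a bias which is optimal for the given $V$. Then $\sum_n(y_n-t_n)=0$, so the $i$-th row and the $i$-th column of $M$ both sum to $N_i$. Consequently
\begin{equation}\label{eq:balance}
\sum_{i,j}M_{ij}(u_i-u_j)=0,\qquad\sum_{i,j}M_{ij}\|u_i-u_j\|^2=2\langle U,\Lambda U\rangle.
\end{equation}
In the rest of this section $\rank X=D$, the minimum exists, and all quantities are evaluated at $\hW$.

\begin{lemma}\label{lem:basic}
We have $\tr G\ge(\log2)^2/(NC)$. If $C=2$, then $\mu\ge1/2$.
\end{lemma}
\begin{proof}
If every sample had its strictly largest output at its own label, then $L(2\hW)<L(\hW)$. So $y_{n\ell_n}\le1/2$ for some $n$, and $L(\hW)\ge\log2$. For $C=2$ it follows that $\mu=(2M_{12}^2+2M_{21}^2)^{1/2}\ge1/2$.

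The identity $\langle\nabla L(\hW),\hW\rangle=0$ can be written as $L(\hW)=-\sum_{n,j}y_{nj}\log y_{nj}$. For $0<y\le1$ we have $-y\log y\le\sqrt y\,(1-y)\le\sqrt{y(1-y)}$. Since $\tr G=\sum_{n,j}y_{nj}(1-y_{nj})$, the Cauchy--Schwarz inequality gives $\log2\le\sqrt{NC\tr G}$.
\end{proof}

Define the \emph{minimum cut} of the confusion matrix by
\[
\Phi=\min_{\emptyset\ne A\subsetneq\{1,\dots,C\}}\ \sum_{i\in A,\,j\notin A}(M_{ij}+M_{ji}).
\]
Assign each sample to the class with the largest output, breaking ties by the smallest index. The \emph{error graph} has the classes as vertices, and an edge $\{i,j\}$ whenever a sample of class $i$ is assigned to $j\ne i$.

We recall from \cite[Theorem 2.1.5]{N} that a convex function with $\beta$-Lipschitz gradient satisfies
\begin{equation}\label{eq:coco}
\|\nabla L(W)-\nabla L(W')\|^2\le\beta\,\langle\nabla L(W)-\nabla L(W'),W-W'\rangle.
\end{equation}
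In particular, the gradient descent map is non-expansive for $0<\eta\le2/\beta$.

\begin{proposition}\label{prop:cut}
For the network with bias:
\begin{enumerate}
\item $\Phi/C^2\le\mu\le2\Phi$. If the error graph is connected, then $\mu\ge C^{-3}$.
\item $\|H\|_{\rm op}\ge(\log2)^2/(NC^2)$ and $\lambda\le2\Phi$. Hence
\[
K(H)\ge\frac1{5NC^2\Phi}\ge\frac1{5NC^4\mu}.
\]
\item There is $W_0\in Z$ with $\|W_0-\hW\|\le\sqrt C$ from which gradient descent, for every $0<\eta\le2/\beta$, needs at least $1/(50\Phi)$ steps to halve the distance to $\hW$.
\end{enumerate}
\end{proposition}
\begin{proof}
The lower bound on $\mu$ is a weighted form of an inequality of Fiedler \cite{F}. Let $u\perp\one$ be a unit vector, and let $r_1,\dots,r_{C-1}$ be the differences between its consecutive sorted coordinates. Then $1=\|u\|^2\le\frac C4(\sum_kr_k)^2$. Each $(u_i-u_j)^2$ is at least the sum of the $r_k^2$ lying between $u_i$ and $u_j$, and each $k$ defines a cut. By \eqref{eq:balance},
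\[
\|\Lambda u\|\ge u^\T\Lambda u\ge\frac\Phi2\sum_kr_k^2\ge\frac{2\Phi}{C^2}.
\]
An edge of the error graph contributes at least $1/C$ to each cut that it crosses. So $\Phi\ge1/C$ if the graph is connected.

Now let $A$ attain $\Phi$, and put $u=\one_A-\frac{|A|}C\one$. Then $\frac12\le\|u\|^2\le C$ and $\|\Lambda u\|\le\|\Lambda u\|_1=\Phi$, which completes (1).

Write $\pi_n=\sum_{j\in A}y_{nj}$. The product $\pi_n(1-\pi_n)$ is at most the mass that $y_n$ places on the side of the cut opposite to $\ell_n$. Therefore
\[
\|(u,0)\|_H^2=\sum_n\pi_n(1-\pi_n)\le\Phi,
\]
and $\lambda\le2\Phi$. On bias directions the quadratic form of $H$ is that of $G$, and $G\one=0$. So $\|H\|_{\rm op}\ge\tr G/C$, and Lemma~\ref{lem:basic} gives (2).

For (3), take $W_0=\hW+(u,0)$. This replaces $\pi_n$ by $e\pi_n/(1+(e-1)\pi_n)$ and preserves the proportions within each side of the cut. Thus $y_n$ changes by at most $4\pi_n(1-\pi_n)$ in the $\ell^1$ norm, and $\|\nabla L(W_0)\|\le4\Phi\max_n\|x_n\|$. As $\eta\le4/\max_n\|x_n\|^2$ and $\|x_n\|\ge1$, the first step has length at most $16\Phi$. By non-expansiveness, so do all later steps. The distance to be covered is at least $\|u\|/2>16/50$.
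\end{proof}

\section{The gradient of the optimal loss}\label{sec:gradient}
\subsection{The class means as parameters}
For a $\sigma$-smoothed set, write $z_n=c_n+b_{\ell_n}$, where $b_i$ is the mean of the vectors of class $i$. The Gaussian vectors $b_1,\dots,b_C$ are independent of each other and of the centered vectors $(c_n)$. In this section and the next we \textbf{condition on $(c_n)$}. Expectations then refer to the matrix $b\in\R^{C\times d}$ with rows
\[
b_i=\bar b_i+s_i\zeta_i,\qquad\|\bar b_i\|\le1,\qquad s_i=\frac\sigma{\sqrt{N_i}}\ge s:=\frac\sigma{\sqrt N},
\]
where the $\zeta_i$ are independent standard Gaussian vectors.

We regard the loss as a function $L(W,b)$ and set
\[
J(W,b)=\sum_{i,j}M_{ij}\|v_i-v_j\|.
\]
Let $\Delta_b$ be the Laplace operator in $b$. Direct differentiation and \eqref{eq:GM} give
\begin{equation}\label{eq:bderiv}
\nabla_bL=-\Lambda V,\qquad\|\Lambda V\|\le J\le2N\|V\|,\qquad\Delta_bL=\tr(V^\T GV)\le2\|V\|J.
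\end{equation}
Since $L(\cdot,b)$ need not have a minimum, we define, for $R>0$,
\[
F_R(b)=\min\{L(W,b):W\in Z,\ \|V\|\le R\}.
\]
The bias is not constrained. The minimum is nevertheless attained, because $\one^\T a=0$ and
\begin{equation}\label{eq:bias}
a_j-a_i\le L(W,b)+2\|V\|\,\|z_n\|\qquad\text{for }n\in I_i.
\end{equation}
We call any $W$ that attains it \emph{$R$-optimal}. Taking $W=0$ shows that $0\le F_R\le L_0:=N\log C$. By \eqref{eq:bderiv}, $F_R$ is Lipschitz, hence differentiable almost everywhere. If $W$ is $R$-optimal at $b$, then $L(W,\cdot)\ge F_R$ with equality at $b$. Hence
\begin{equation}\label{eq:envelope}
\nabla F_R(b)=\nabla_bL(W,b)
\end{equation}
at every point of differentiability. Finally, for every random variable $\chi$ of mean zero,
\begin{equation}\label{eq:center}
|\E[F_R\chi]|=|\E[(F_R-L_0/2)\chi]|\le\tfrac12L_0\,(\E\chi^2)^{1/2}.
\end{equation}

\subsection{A bound independent of the radius}
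Dilating the class means lowers the loss at a rate comparable to $J$, once $J$ is large. As the optimal loss is bounded, $J$ cannot be large on average. To make this precise, we say that the classes have \emph{width at least $\kappa$} if
\[
\frac1{N_i}\sum_{n\in I_i}|u\cdot c_n|\ge\kappa\|u\|\qquad\text{for all $i$ and all }u\in\R^d.
\]

\begin{lemma}\label{lem:dilate}
If the classes have width at least $\kappa$ and $W$ is $R$-optimal at $b$, then
\[
\kappa J\le4L-2\langle\nabla_bL,b\rangle.
\]
\end{lemma}
\begin{proof}
Fix $i,j$. For $n\in I_i$ let $f_n=(w_i-w_j)\cdot x_n$, and let a bar denote the average over $I_i$. Then
\[
m_{ij}:=\bar f=a_i-a_j+(v_i-v_j)\cdot b_i,\qquad f_n-m_{ij}=(v_i-v_j)\cdot c_n.
\]
The loss of sample $n$ is at least the negative part $(f_n)_-$. Hence $(m_{ij})_-\le\overline{f_-}\le L^{(i)}/N_i$, where $L^{(i)}$ is the total loss of class $i$. It follows that
\[
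\kappa\|v_i-v_j\|\le\overline{|f-m_{ij}|}=2\,\overline{(m_{ij}-f)_+}\le2(m_{ij})_++2\,\overline{f_-}\le2m_{ij}+\frac{4L^{(i)}}{N_i}.
\]
Multiply by $M_{ij}$ and sum, using $\sum_jM_{ij}=N_i$. The terms $a_i-a_j$ vanish if there is no bias, and cancel by \eqref{eq:balance} if there is one. Thus $\sum_{i,j}M_{ij}m_{ij}=\langle\Lambda V,b\rangle=-\langle\nabla_bL,b\rangle$, as required.
\end{proof}

\begin{proposition}\label{prop:first}
Let $\Gamma$ be a number such that one of the following holds:
\begin{enumerate}
\item the classes have width at least $\kappa>0$, and $\Gamma\ge5L_0\sqrt{Cd}/(\kappa s)$;
\item $C=2$ and $\Gamma\ge2dL_0/s$.
\end{enumerate}
Then for every $R$ there is a measurable function $\Psi_R$ with $\E\Psi_R\le\Gamma$ such that $J(W,b)\le\Psi_R(b)$ for almost every $b$ and every $R$-optimal $W$.
\end{proposition}
\begin{proof}
In case (1), let $\Psi_R=(4F_R-2\langle\nabla F_R,b\rangle)/\kappa$. It dominates $J$ by Lemma~\ref{lem:dilate} and \eqref{eq:envelope}. Gaussian integration by parts, which is valid for bounded Lipschitz functions, gives
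\[
\E\langle\nabla F_R,b\rangle=\E[F_R\chi],\qquad\chi=\sum_i\Big(\frac{\bar b_i\cdot\zeta_i}{s_i}+\|\zeta_i\|^2-d\Big).
\]
Here $\E\chi=0$ and $\E\chi^2\le C/s^2+2Cd\le3Cd/s^2$. By \eqref{eq:center} and $Cd\ge2$,
\[
\kappa\,\E\Psi_R\le L_0\big(4+\sqrt{3Cd}/s\big)\le5L_0\sqrt{Cd}/s.
\]

In case (2), $J=\|\nabla_{b_1}L\|+\|\nabla_{b_2}L\|$. By \eqref{eq:envelope} we may take $\Psi_R=\sum_\alpha|\partial_\alpha F_R|$, where $\alpha$ runs over the $2d$ coordinates of $b$. For fixed $W$, the loss of class $i$ is a monotone function of $(v_1-v_2)\cdot b_i$. On a line parallel to a coordinate axis, $F_R$ is therefore an infimum of monotone functions. Its superlevel sets on that line are intervals, so its total variation there is at most $2L_0$. Each coordinate of $b$ has density at most $1/(s\sqrt{2\pi})$. Hence $\E|\partial_\alpha F_R|\le L_0/s$.
\end{proof}

Let $\Omega$ be the set of $b$ for which $\rank X=D$ and $L(\cdot,b)$ has a minimum. Since $H$ is invertible, the implicit function theorem shows that $\Omega$ is open and that $\hW$ is smooth on it. On $\Omega$, the symbols $V,J,\Lambda,G,Q_n$ will refer to $\hW$. Let $\Omega_R=\{b\in\Omega:\|V\|<R\}$. On this open set $\hW$ is $R$-optimal. Letting $R\to\infty$ in Proposition~\ref{prop:first}, we obtain
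\begin{equation}\label{eq:J}
\E[\one_\Omega J]\le\Gamma,\qquad\text{and}\qquad\mu\|V\|\le\|\Lambda V\|\le J\quad\text{on }\Omega.
\end{equation}

\section{The second derivative of the optimal loss and the Hessian}
\subsection{An average bound on the inverse Hessian}
The inverse of $H$ enters the second derivative of $F_R$ with a negative sign. A bounded function cannot be very concave on average, and this yields the main estimate. For $U\in Z$, let $U'$ be the $C\times d$ block that multiplies $z_n$. Thus $U=(u,U')$ with bias, and $U=U'$ without.

\begin{proposition}\label{prop:second}
Let $\Gamma$ be as in Proposition~\ref{prop:first}. There is a continuous function $S\ge0$ on $\Omega$ such that
\begin{equation}\label{eq:key}
\|\Lambda U'\|^2\le S\,\|U\|_H^2\qquad\text{for all }U\in Z,
\end{equation}
and such that, for every $R>0$,
\[
\E[\one_{\Omega_R}S]\le8R\Gamma+\frac{2L_0\sqrt{Cd}}{s^2}.
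\]
\end{proposition}
\begin{proof}
For $b\in\Omega$, let $B:\R^{C\times d}\to Z$ be the partial derivative of $\nabla_WL$ with respect to $b$ at $(\hW,b)$, and let $B^*$ be its adjoint. Put
\[
T=\tr(B^*H^{-1}B),\qquad S=2T+2\Delta_bL.
\]
Differentiating \eqref{eq:derivatives} in a direction $\xi$ with rows $\xi_i$ gives
\[
\langle U,B\xi\rangle=-\langle\Lambda U',\xi\rangle+\sum_n(Ux_n)^\T Q_nV\xi_{\ell_n}.
\]
The left-hand side has absolute value at most $\|U\|_H\|H^{-1/2}B\xi\|\le\sqrt T\,\|U\|_H\|\xi\|$. By the Cauchy--Schwarz inequality, the last sum has absolute value at most
\[
\|U\|_H\Big(\sum_n\xi_{\ell_n}^\T V^\T Q_nV\xi_{\ell_n}\Big)^{1/2}\le\sqrt{\Delta_bL}\,\|U\|_H\|\xi\|.
\]
Taking $\xi=\Lambda U'$ proves \eqref{eq:key}.

On $\Omega_R$ we have $F_R(b)=L(\hW(b),b)$, and the derivative of $\hW$ is $-H^{-1}B$. Therefore
\begin{equation}\label{eq:schur}
\Delta F_R=\Delta_bL-T\qquad\text{on }\Omega_R.
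\end{equation}
Elsewhere $F_R$ need not be smooth, so we use second differences. With $e_\alpha$ the standard basis of $\R^{C\times d}$, let
\[
\Delta^hf(b)=h^{-2}\sum_\alpha\big(f(b+he_\alpha)+f(b-he_\alpha)-2f(b)\big).
\]
If $W$ is $R$-optimal at $b$, then $\Delta^hF_R(b)\le\Delta^h[L(W,\cdot)](b)$. This has two consequences. First, the second derivative of $L(W,\cdot)$ in the $k$-th coordinate of $b_i$ is everywhere at most $N_i\|Ve_k\|^2$. Thus $\Delta^hF_R\le NR^2$ for all $b$ and $h$. Second, \eqref{eq:bderiv}, \eqref{eq:schur} and Proposition~\ref{prop:first} give
\[
\liminf_{h\to0}\big(-\Delta^hF_R\big)\ge\one_{\Omega_R}T-2R\Psi_R\qquad\text{almost everywhere}.
\]
Let $p$ be the Gaussian density of $b$. Since $\Delta^hp\to\Delta p$ in $L^1$,
\[
\E\,\Delta^hF_R=\int F_R\,\Delta^hp\ \longrightarrow\ \int F_R\,\Delta p=\E[F_R\chi'],\qquad\chi'=\sum_i\frac{\|\zeta_i\|^2-d}{s_i^2}.
\]
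The variable $\chi'$ has mean zero and variance at most $2Cd/s^4$. Fatou's lemma for the non-negative functions $NR^2-\Delta^hF_R$, together with \eqref{eq:center}, now yields
\[
\E[\one_{\Omega_R}T]\le2R\Gamma+\frac{L_0\sqrt{Cd}}{s^2}.
\]
By \eqref{eq:bderiv} and \eqref{eq:J} we also have $\E[\one_{\Omega_R}\Delta_bL]\le2R\Gamma$. The bound on $S$ follows.
\end{proof}

\subsection{The smallest eigenvalue}
The constant input is not perturbed, so the left-hand side of \eqref{eq:key} does not involve the bias. A second application of the same inequality recovers it.

\begin{lemma}\label{lem:eigen}
Suppose that $\max_n\|x_n\|\le\rho$, and that \eqref{eq:key} holds with a number $S_*\ge\mu$ in place of $S$. Without bias, $1/\lambda\le S_*/\mu^2$. With bias,
\[
\frac1\lambda\le\frac{S_*}{\mu^2}+\frac{6\rho^2S_*}{\mu\gamma},\qquad\gamma\ge\frac{\mu^2}{\rho^2S_*},
\]
where $\gamma$ is the smallest eigenvalue of $G$ on $\one^\perp$. In both cases $1/\lambda\le7\rho^4S_*^2/\mu^3$.
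\end{lemma}
\begin{proof}
Let $\|U\|_H=1$. The columns of $U'$ are orthogonal to $\one$, so $\mu^2\|U'\|^2\le\|\Lambda U'\|^2\le S_*$. This settles the case without bias. With bias, \eqref{eq:GM} and \eqref{eq:balance} give
\[
\|(0,U')\|_H^2\le\rho^2\tr\big((U')^\T GU'\big)\le2\rho^2\langle U',\Lambda U'\rangle\le\frac{2\rho^2S_*}\mu.
\]
Since $\rho\ge1$ and $S_*\ge\mu$,
\[
\gamma\|u\|^2\le\|(u,0)\|_H^2\le2\|U\|_H^2+2\|(0,U')\|_H^2\le\frac{6\rho^2S_*}\mu.
\]
Adding the bounds on $\|U'\|^2$ and $\|u\|^2$ gives the bound on $1/\lambda$. To bound $\gamma$, take any $u\perp\one$ and apply \eqref{eq:key} to $(0,ue_1^\T)$. This gives $\mu^2\|u\|^2\le S_*\rho^2\,u^\T Gu$. The last assertion follows by substitution.
\end{proof}

\section{A polynomial bound on the rate of convergence}
\subsection{From the Hessian to a global rate}
\begin{lemma}\label{lem:gd}
Suppose that $\rank X=D$, that $\hW$ exists, and that $\max_n\|x_n\|\le\rho$. Then gradient descent with $W_0=0$ and $\eta=1/\beta$ satisfies
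\[
\|W_k-\hW\|\le\exp\Big(3\rho\|\hW\|-\frac\lambda{2\beta}\,k\Big).
\]
\end{lemma}
\begin{proof}
Let $U=W_k-\hW$ and $r_k=\|U\|$. We may assume that the distances under consideration are non-zero. Put $\omega=2\rho r_k$. For $t\ge0$, passing from $\hW$ to $\hW+tU$ multiplies each output by at least $e^{-t\omega}$. By \eqref{eq:variance}, the Hessian at $\hW+tU$ is at least $e^{-t\omega}H$. Hence
\[
\langle\nabla L(W_k),U\rangle\ge\lambda r_k^2\int_0^1e^{-t\omega}\,dt\ge\frac{\lambda r_k^2}{1+\omega}.
\]
By \eqref{eq:coco}, $r_{k+1}^2\le r_k^2-\beta^{-1}\langle\nabla L(W_k),U\rangle$. With $\alpha=\lambda/(2\beta)$ we obtain $r_{k+1}\le r_k(1-\alpha/(1+\omega))$. Thus $\log r_k+2\rho r_k$ decreases at each step by at least
\[
\frac\alpha{1+\omega}+\frac{\alpha\omega}{1+\omega}=\alpha.
\]
Its initial value is at most $3\rho\|\hW\|$, because $\rho\ge1$.
\end{proof}

\subsection{Any number of classes}
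We need two standard Gaussian estimates. The second uses the distance argument familiar from \cite{SST}.

\begin{lemma}\label{lem:gauss}
For a $\sigma$-smoothed set, $\max_n\|x_n\|\le\rho$ with probability at least $1-\delta/4$. If all $N_i>d$, then with probability at least $1-\delta/4$ the classes have width at least $\kappa=\sigma\delta/(4CNd^2)$.
\end{lemma}
\begin{proof}
Since $\E e^{\|g_n\|^2/4}=2^{d/2}$, the event $\|g_n\|^2>2d+4\log(4N/\delta)$ has probability at most $\delta/(4N)$. Also $\|x_n\|^2\le3+2\|g_n\|^2$. This proves the first claim.

Choose $d+1$ vectors of class $i$, say $z^0,\dots,z^d$, and let $t=\sigma\delta/(4Cd)$. Conditionally on the other vectors, $z^k-z^0$ lies within distance $t$ of the span of the other $d-1$ differences with probability at most $t/\sigma$. With probability at least $1-\delta/4$ this happens for no $i$ and no $k$. The differences then form a basis whose dual vectors have length at most $1/t$. Therefore
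\[
t\|u\|\le\sum_{k=1}^d|u\cdot(z^k-z^0)|\le d\sum_{n\in I_i}|u\cdot c_n|
\]
for all $u$, and the width is at least $t/(dN)=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa$ from Lemma~\ref{lem:gauss} and $\Gamma=5L_0\sqrt{Cd}/(\kappa s)$, so that $q=8\Gamma/\delta$. If $C=2$, case (2) of Proposition~\ref{prop:first} holds for all $(c_n)$. Otherwise case (1) holds with probability at least $1-\delta/4$. Condition on such $(c_n)$.

By \eqref{eq:J} and Markov's inequality, the event that $b\in\Omega$ and $J>q/2$ has probability at most $\delta/4$. Since $\kappa\le s$, Proposition~\ref{prop:second} gives $\E[\one_{\Omega_R}S]\le9R\Gamma$ for $R\ge1$. So the event that $b\in\Omega_R$ and $S>18qR^{3/2}$ has probability at most $\delta R^{-1/2}/16$. The sum of these bounds over $R=1,2,4,\dots$ is less than $\delta/4$. We exclude all these events, as well as the event $\max_n\|x_n\|>\rho$. The total unconditional probability excluded is at most $\delta$.

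Suppose now that the minimum exists. By \eqref{eq:J}, $\|V\|\le q/(2\mu)$. Since $\mu\le2N\le q$, there is $R\in\{1,2,4,\dots\}$ with $q/(2\mu)<R\le q/\mu$. Then $b\in\Omega_R$, and
\[
S\le S_*:=18q\,(q/\mu)^{3/2}.
\]
As $S_*\ge\mu$ and $\beta\le N\rho^2/2$, Lemma~\ref{lem:eigen} gives
\[
K(H)\le\frac\beta\lambda\le\frac{7\cdot18^2}2\cdot\frac{N\rho^6q^5}{\mu^6}\le\frac P{\mu^6}.
\]
By \eqref{eq:bias} and $L_0\le q/\mu$, any two coordinates of $a$ differ by at most $2\rho q/\mu$. They sum to zero, so $\|a\|\le\sqrt C\rho q/\mu$. Hence $\|\hW\|\le2\sqrt C\rho q/\mu$. In particular $3\rho\|\hW\|\le P/\mu$, and Lemma~\ref{lem:gd} completes the proof.
\end{proof}

\subsection{Two classes}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
Lemma~\ref{lem:basic} gives $\mu\ge1/2$ and $\gamma=\tr G\ge1/(5N)$. Use case (2) of Proposition~\ref{prop:first} with $\Gamma=2dN^{3/2}/\sigma$, and let $R=6\Gamma/\delta$. On $\Omega\setminus\Omega_R$ we have $J\ge R/2$, so by \eqref{eq:J} this set has probability at most $\delta/3$. Proposition~\ref{prop:second} gives
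\[
\E[\one_{\Omega_R}S]\le48\Gamma^2/\delta+\Gamma^2\le49\Gamma^2/\delta.
\]
So the event that $b\in\Omega_R$ and $S>S_*:=147\Gamma^2/\delta^2$ has probability at most $\delta/3$. Exclude these two events and the event $\max_n\|x_n\|>\rho$. If the minimum exists, Lemma~\ref{lem:eigen} yields
\[
\frac\beta\lambda\le\frac{N\rho^2}2\big(4S_*+60N\rho^2S_*\big)\le32N^2\rho^4S_*\le2\cdot10^4\,\frac{N^5d^2\rho^4}{(\sigma\delta)^2}.\qedhere
\]
\end{proof}

\subsection{Noisy labels}
If the labels are slightly random too, and there are enough samples, then we need to assume neither the existence of the minimum nor a bound on the gap.

\begin{corollary}
Consider the network with bias, with any number of classes and with $\sigma$-smoothed vectors. Suppose that the labels are independent of each other and of the Gaussian noise, and that each label takes each value with probability at least $\tau>0$. If
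\[
\tau(N-d)\ge CD\log(2NC^2)+\log(1/\delta),
\]
then with probability at least $1-2\delta$ the minimum exists and $K(H)\le PC^{18}$. On the same event, for every $\varepsilon\in(0,1)$, gradient descent with $W_0=0$ and $\eta=1/\beta$ satisfies
\[
\|W_k-\hW\|\le\varepsilon\qquad\text{whenever}\qquad k\ge2PC^{18}\big(PC^3+\log(1/\varepsilon)\big).
\]
\end{corollary}
\begin{proof}
Condition on the vectors. Almost surely, no non-zero affine function vanishes at more than $d$ of them. The \emph{pattern} of $W$ is the list of the signs, in $\{-,0,+\}$, of the numbers $(w_i-w_j)\cdot x_n$ with $i<j$. An arrangement of $m$ hyperplanes in $\R^r$ has at most $(2m+1)^r$ faces, so there are at most $\Pi=(NC^2)^{CD}$ patterns. Put $\theta=e^{-\tau(N-d)}$. We bound three probabilities over the labels.

If $L$ has no minimum, then by convexity it is bounded on the ray through some non-zero $W\in Z$. Every label then has a largest activation under $W$. At all but $d$ samples the activations are not all equal, so the pattern of $W$ forbids at least one value of the label. This event has probability at most $\Pi\theta$.

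If the error graph of some $W$ is disconnected, there are a pattern and a cut such that every label lies on the same side as the assigned class. This has probability at most $(2^C-2)\Pi\theta$.

Some class has at most $d$ samples with probability at most $CN^d\theta\le\Pi\theta$.

The sum of these bounds is $2^C\Pi\theta\le\delta$. Outside the three events, the minimum exists and $\mu\ge C^{-3}$ by Proposition~\ref{prop:cut}. Theorem~\ref{thm:main}, applied conditionally on any labels with all $N_i>d$, fails with probability at most $\delta$. The result follows.
\end{proof}

\appendix
\section{Ill-conditioned training sets}
We prove Theorem~\ref{thm:lower}. Points of the plane are written $z=(\xi,\upsilon)$, and the \emph{mirror image} of $(\xi,\upsilon)$ is $(-\xi,\upsilon)$. The activation of class $i$ is an affine function $f_i(z)$. For a small parameter $h>0$, write
\[
f=f_1-f_2=p_0+p_1\,\xi/h+p_2\,\upsilon,\qquad\varphi(t)=\log(1+e^{-t}).
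\]
The two-class loss of the samples of classes $1$ and $2$ is
\[
L_{12}(f)=\sum_{n\in I_1}\varphi(f(z_n))+\sum_{n\in I_2}\varphi(-f(z_n)).
\]
The function $2\varphi(t)+\varphi(-t)$ has its unique minimum at $t=\log2$. In all three examples, Proposition~\ref{prop:cut}(2) bounds $\|H\|_{\rm op}$ below by a positive constant. All implied constants are absolute.

\begin{proof}[Proof of (a)]
Class $1$ has six \emph{inner} samples: for each $\upsilon\in\{0,-\frac12\}$, two copies of $(h,\upsilon)$ and one copy of $(-h,\upsilon)$. It also has the \emph{outer} sample $(\frac12,\frac34)$. Class $2$ consists of the mirror images of these seven samples. Suppose that each sample is moved by at most $\theta h$.

Consider the closed ball of radius $1/10$ about $(p_0,p_1,p_2)=(0,\log2,0)$. As $\theta,h\to0$, the loss of the outer samples tends to zero on this ball, and $L_{12}$ converges uniformly to the loss of the unperturbed inner samples. The latter does not depend on $h$. It is minimal exactly when $f(\pm h,\upsilon)=\pm\log2$ for both values of $\upsilon$, that is, at the center of the ball. So we can fix $\theta>0$ such that, for all small $h$, the values of $L_{12}$ on the boundary exceed its value at the center. By strict convexity, $L_{12}$ has a unique global minimum $f^*$, and it lies in the ball. Its coefficients satisfy
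\begin{equation}\label{eq:coeff}
\tfrac12\le p_1\le1,\qquad|p_0|,|p_2|\le\tfrac1{10}.
\end{equation}
Choose a constant $A$ such that $17$ independent standard Gaussian vectors in the plane all have length at most $\theta A$ with probability at least $0.99$. Set $h=A\sigma$, and work on this event.

By \eqref{eq:coeff}, $\|\hW\|$ has order $1/h$. The product $y_{n1}y_{n2}$ is bounded below at the inner samples, and is $O(e^{-1/(4h)})$ at the outer ones. This proves the claim about \eqref{eq:old}. In the unit direction of $Z$ that changes only the coefficients of $\xi$, the quadratic form of $H$ equals
\[
2\sum_ny_{n1}y_{n2}\,\xi_n^2=O(h^2)+O(e^{-1/(4h)}).
\]
Hence $K(H)\ge c\sigma^{-2}$.
\end{proof}

\begin{proof}[Proof of (b)]
To the previous set add three copies of $(0,\frac12)$ with label $3$. Again suppose that every sample has moved by at most $\theta h$. The loss splits as
\[
L=L_{12}(f_1-f_2)+L_3,\qquad L_3=-\sum_{n\notin I_3}\log(1-y_{n3})-\sum_{n\in I_3}\log y_{n3}\ge0.
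\]

We first show that the minimum exists. The function $L_{12}$ is strictly convex and has a minimum, so it has bounded sublevel sets. Thus on a sublevel set of $L$ the coefficients of $f_1-f_2$ are bounded. On such a set, $f_3-f_1$ is therefore bounded above at the samples of classes $1$ and $2$, and bounded below at those of class $3$. A sample of class $3$ lies in the interior of the triangle formed by the two outer samples and an inner sample near the origin. Hence $f_3-f_1$ is bounded at the three vertices, and its coefficients are bounded. So the sublevel sets of $L$ in $Z$ are compact.

Next consider the activations
\[
f_1=\tfrac12f^*,\qquad f_2=-\tfrac12f^*,\qquad f_3=\frac{p_1}{4h}\Big(\upsilon-\frac14\Big),
\]
where $p_1$ is the coefficient of $f^*$. Up to errors $O(1)$, the difference $f_3-\max(f_1,f_2)$ is at most $-p_1/(16h)$ at the inner samples, equals $-p_1/(8h)$ at the outer samples, and equals $p_1/(16h)$ on class $3$. These activations minimize $L_{12}$ and have $L_3=O(e^{-1/(32h)})$. Therefore $L_3(\hW)=O(e^{-1/(32h)})$ as well. Since $1-y\le-\log y$, the cut between $\{1,2\}$ and $\{3\}$ shows that $\Phi\le L_3(\hW)$. Proposition~\ref{prop:cut}(2) now gives $K(H)\ge e^{c/\sigma}$ for small $\sigma$.
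\end{proof}

\begin{proof}[Proof of (c)]
Let class $1$ consist of $(h,0)$, $(h,0)$, $(-h,0)$ and $(\frac12,\pm\frac12)$, and let class $2$ consist of the mirror images. The matrix $X$ has rank $3$ even at $h=0$, so $K(X)$ stays bounded.

On a sublevel set of the loss, $f$ is bounded at $(\pm h,0)$, where both labels occur, and bounded below at $(\frac12,\pm\frac12)$. This bounds all coefficients of $f$, so the minimum exists. The loss is invariant under $(p_0,p_1,p_2)\mapsto(-p_0,p_1,-p_2)$. By uniqueness, the minimum has $p_0=p_2=0$, and $p_1$ minimizes
\[
2\varphi(p_1)+\varphi(-p_1)+2\varphi\big(p_1/(2h)\big).
\]
As in (a), $p_1\to\log2$ when $h\to0$. Thus $\|\hW\|=O(1/h)$. In the unit direction of $Z$ that changes only the coefficients of $\upsilon$, only the four samples with $\upsilon\ne0$ contribute to $H$. Each contributes $O(e^{-1/(4h)})$. Hence $K(H)\ge e^{c/h}$ for small $h$.
\end{proof}

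\end{document}
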